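\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{\bf Efficient Difference-in-Differences for Mediation Analysis in Repeated Cross Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huber and Oberh\"ansli (2026) derive Neyman-orthogonal difference-in-differences scores for joint, direct, and indirect effects in repeated cross sections. For a finitely supported treatment, under strong common support and bounded conditional second moments, we derive the efficient scores in their model. The variance of the original score can exceed the efficiency bound by an arbitrarily large factor. A cross-fitted estimator attains the bound when its nuisance errors are $o(n^{-1/4})$. If the treatment does not shift the mediator and the mediator does not shift the control trend, it then estimates the indirect effect faster than $n^{-1/2}$. For a finitely supported mediator, a bounded outcome, and atomless covariates, we also find the asymptotic length, with its exact constant, of the shortest equal-tailed fixed-length confidence interval. Coverage is required on a shrinking neighborhood of the fitted law, defined by error bounds for five nuisance parameters. The bounds must shrink more slowly than $n^{-1/2}$ and satisfy one balance condition. This result gives necessary and sufficient rate conditions for efficiency, and an optimal estimator when they fail.
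\end{abstract}

\noindent{\it Keywords:} Difference-in-differences, mediation, repeated cross sections, double machine learning, semiparametric efficiency, structure-agnostic lower bounds.

\section{Introduction}

Difference-in-differences (DiD) evaluates a treatment by comparing how outcomes change in a treated group and in a control group. Mediation analysis asks how much of the effect passes through an intermediate variable. Huber and Oberh\"ansli (2026), henceforth HO, combine the two. For repeated cross sections, their Propositions 1--3 provide doubly robust (DR), Neyman-orthogonal expressions for joint treatment--mediator effects, controlled direct effects, and natural direct and indirect effects on the treated. They estimate these effects by double machine learning (DML; Chernozhukov et al., 2018), with nuisance errors of order $o(n^{-1/4})$. Orthogonality does not single out a score, however. It remains open whether the variance can be reduced, which rate conditions are necessary, and what can be achieved when they fail.

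This paper answers these questions for treatments with finite support, under strong common support and bounded conditional second moments. The assumptions behind HO's Propositions 1--3 restrict the observed data in exactly one way: the mediator is independent of the sampling period given the treatment and the covariates. Using this restriction, we obtain the efficient scores and an estimator that attains the efficiency bound under $o(n^{-1/4})$ rates. For the natural indirect effect, the variance of HO's score grows without bound as selection into the mediator on outcome levels increases, whereas the efficiency bound does not depend on such selection. If both links of the indirect path are absent, the gain is one of rate: nuisance errors of order $\eps\ge n^{-1/2}$ yield an error of order $\eps^2$.

Our main result, Proposition~\ref{p:main}, compares DML with all other estimators. It concerns a finitely supported mediator, a bounded outcome, and atomless covariates. The true law is known to lie near a fitted law, with given $L^2$ error bounds for five nuisance parameters that satisfy Assumption~\ref{a:pilot}. We show that the shortest equal-tailed fixed-length confidence interval is, up to a factor $1+o(1)$, a DML interval whose score balances variance against worst-case bias. This holds whether the length is of order $n^{-1/2}$, larger, or smaller. Whether the efficiency gain is available depends on the product of the errors in the period and mediator models. For the joint and direct effects, when the other bias terms are negligible, the optimal score moves from the efficient score, through a clipped version of it, to HO's score as this product grows. HO's score is optimal exactly from an explicit threshold onward.

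Our study adds to the literature on efficient DiD estimation. Sant'Anna and Zhao (2020), Zimmert (2020), and Sant'Anna and Xu (2023) derive efficiency bounds without mediators. Zimmert (2020) is closest. His score under conditional independence of treatment and period has a correction of the same product form as ours, and he points to a trade-off between efficiency and robustness. In our model, we show that no estimator escapes this trade-off and determine it exactly. Deng, Wei, and Ouyang (2026) derive efficient influence functions for DiD mediation in panel data, and Ban, Chen, and K\'edagni (2026) study time-varying mediators in panels. There is no sampling period in panel data, so the restriction used here does not arise.

We also build on the structure-agnostic framework of Balakrishnan, Kennedy, and Wasserman (2023). They and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal up to constant factors for many functionals. Such results cannot separate two $\sqrt n$-consistent estimators, which requires exact constants. Young and Shah (2024) give up efficiency to avoid nuisance parameters that are hard to estimate, and Escanciano and Terschuur (2026) weigh first-order variance against the cost of a second-order correction. Smoothness (Robins et al., 2008) or access to the learners' function classes (Gu et al., 2026) can permit faster rates. Our lower bound applies when such information is absent.

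Several tools are borrowed. Mixtures over fine partitions of the covariate space appear in Robins and Ritov (1997), and Shah and Peters (2020) hide conditional dependence in a related way. The equal-tailed criterion and the optimality of clipped scores go back to P.~J. Huber (1968) and Rieder (1980). The duality between bias-aware intervals and hardest pairs of hypotheses follows Donoho (1994) and Juditsky and Nemirovski (2009). Armstrong and Koles\'ar (2021) apply it to finitely many approximately valid moments.

Section~\ref{s:id} presents the model and Section~\ref{s:eff} the efficient scores. Section~\ref{s:est} treats estimation, and Section~\ref{s:opt} optimal inference. Section~\ref{s:ex} quantifies the gain in an example, and Section~\ref{s:con} concludes. All proofs are in the Appendix.

\section{Identification and observable restrictions in repeated cross sections}\label{s:id}

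We observe $n$ i.i.d.\ copies of $W=(Y,D,M,T,X)$. Here $D$ is a treatment with finite support, $M=M(D)$ is the mediator, $T\in\{0,1\}$ is the period, $X$ is a vector of covariates, and $Y=Y_T(D,M)$ is the outcome. As in HO, the mediator is recorded in both periods. For treatment values $d\ne d'$, the effects of interest are
\begin{align*}
\text{joint:}\quad&E[Y_1(d,m)-Y_1(d',m')\mid D=d,M=m,T=1],\\
\text{natural direct:}\quad&E[Y_1(d,M(d))-Y_1(d',M(d))\mid D=d,T=1],\\
\text{natural indirect:}\quad&E[Y_1(d',M(d))-Y_1(d',M(d'))\mid D=d,T=1],
\end{align*}
and the total effect, which is the sum of the last two. For $m=m'$, the joint effect is a controlled direct effect. We write $i$ and $j$ for generic treatment and mediator values. The first three assumptions are those of HO. The pair $(j,j')$ equals $(m,m')$ for the joint effect and ranges over all $j=j'$ for the natural effects. The conditions involving $M(d')$ are needed only for the indirect and total effects.

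\begin{assumption}\label{a:stat}{\bf (Conditional stationarity):}\\
Given $(D,X)$, the potential outcomes and potential mediators are jointly independent of $T$.
\end{assumption}

\begin{assumption}\label{a:pt}{\bf (Conditional parallel trends):}\\
Given $X$, the mean of $Y_1(d',j')-Y_0(d',j')$ is the same in the groups $(D,M)=(d,j)$ and $(D,M)=(d',j')$. Given $X$, the mean of $Y_1(d',M(d'))-Y_0(d',M(d'))$ is the same in the groups $D=d$ and $D=d'$.
\end{assumption}

\begin{assumption}\label{a:na}{\bf (No anticipation and exogenous covariates):}\\
$E[Y_0(d,j)-Y_0(d',j')\mid D=d,M=j,X]=0$, $E[Y_0(d,M(d))-Y_0(d',M(d'))\mid D=d,X]=0$, and neither $D$ nor $M$ affects $X$.
\end{assumption}

The nuisance parameters are $\eta=(e,\lambda,q,\beta,\gamma)$, where
\begin{gather*}
e_i=\Pr(D=i\mid X),\qquad \lambda_i=\Pr(T=1\mid D=i,X),\qquad q_{i,j}=\Pr(M=j\mid D=i,X),\\
E[Y\mid D=i,M=j,T=t,X]=\beta_{i,j}+t\gamma_{i,j}.
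\end{gather*}
All are functions of $X$, and we suppress this argument. We call $\beta$ the level and $\gamma$ the trend. For the joint effect, $M$ has finite support. For the other effects, $M$ may be continuous or multivariate except in Section~\ref{s:opt}. In that case $q_{i,j}$ is a density with respect to a finite measure, and sums over $j$ are integrals.

\begin{assumption}\label{a:cs}{\bf (Strong common support and bounded moments):}\\
For some $C<\infty$, each of $e_i$, $\lambda_i$, $1-\lambda_i$, $q_{i,j}$ lies in $[1/C,C]$, and $E[Y^2\mid D,M,T,X]\le C$.
\end{assumption}

\begin{proposition}\label{p:model}
A law of $W$ satisfying Assumption~\ref{a:cs} is compatible with Assumptions~\ref{a:stat}--\ref{a:na} if and only if
\begin{equation}\label{ci}
M\perp T\mid D,X.
\end{equation}
\end{proposition}

Using \eqref{ci} therefore adds no identifying assumption, and there is no further restriction to use. To treat the four effects together, let $\chi,f,\iota,w$ be as in Table~\ref{t:eff}, and define
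\[
A=I\{D=d\}\,T\chi_M,\qquad \Pi=E[A],\qquad v=e_d\lambda_d/e_{d'},\qquad \bar\gamma=\sum_jq_{d',j}\gamma_{d',j}.
\]
Thus $A$ indicates the target group. Under \eqref{ci}, the identification results in HO's Propositions 1--3 state that each effect equals
\begin{equation}\label{theta}
\theta=E[A(f_M-\iota\bar\gamma)]/\Pi=E[w_{D,M}\gamma_{D,M}]/\Pi .
\end{equation}

\begin{table}[ht]
\centering\small
\caption{Components of the four effects}\label{t:eff}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\hline\hline
effect&$\chi_j$&$f_j$&$\iota$&$w_{d,j}$&$w_{d',j}$\\\hline
joint&$I\{j=m\}$&$\chi_j(\gamma_{d,m}-\gamma_{d',m'})$&0&$\lambda_d\chi_j$&$-I\{j=m'\}\,vq_{d,m}/q_{d',m'}$\\
natural direct&1&$\gamma_{d,j}-\gamma_{d',j}$&0&$\lambda_d$&$-vq_{d,j}/q_{d',j}$\\
natural indirect&1&$\gamma_{d',j}$&1&0&$v(q_{d,j}/q_{d',j}-1)$\\
total&1&$\gamma_{d,j}$&1&$\lambda_d$&$-v$\\\hline
\end{tabular}
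\par\smallskip{\footnotesize Note: $w_{i,j}=0$ for $i\notin\{d,d'\}$.}
\end{table}

\section{Efficient scores for direct and indirect effects}\label{s:eff}

For any bounded function $h=h_{i,j}(X)$, define
\begin{align}
\kappa_h&=(T-\lambda_D)\Big(h_{D,M}-\sum_jq_{D,j}h_{D,j}\Big),\notag\\
N_h(W;\eta)&=A(f_M-\iota\bar\gamma)-\iota I\{D=d'\}\,v(\gamma_{d',M}-\bar\gamma)\label{score}\\
&\quad+w_{D,M}\frac{T-\lambda_D}{\lambda_D(1-\lambda_D)}(Y-\beta_{D,M}-T\gamma_{D,M})-\kappa_h.\notag
\end{align}
Let $\hat\eta$ be any other value of the nuisance parameters. Hats mark quantities computed from $\hat\eta$, and $\delta$ marks true minus fitted values, as in $\delta w=w-\hat w$.

\begin{proposition}\label{p:dr}
Under \eqref{ci} and Assumption~\ref{a:cs}, $E[N_h(W;\hat\eta)\mid X]=E[w_{D,M}\gamma_{D,M}\mid X]+R_h$, where
\begin{align}
R_h&=\sum_{i,j}e_iq_{i,j}\bigg[-\delta w_{i,j}\,\delta\gamma_{i,j}+\hat w_{i,j}\,\delta\lambda_i\bigg(\frac{\delta\beta_{i,j}}{\hat\lambda_i(1-\hat\lambda_i)}+\frac{\delta\gamma_{i,j}}{\hat\lambda_i}\bigg)\bigg]\notag\\
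&\quad+\iota\,e_{d'}\,\delta v\sum_j\hat\gamma_{d',j}\,\delta q_{d',j}-\sum_{i,j}e_ih_{i,j}\,\delta\lambda_i\,\delta q_{i,j}.\label{rem}
\end{align}
Hence $\theta=E[N_h(W;\eta)]/\Pi$ for every $h$, and this expression is Neyman orthogonal.
\end{proposition}

Each $h$ gives a score $\phi_h=(N_h(W;\eta)-\theta A)/\Pi$ with variance $\sigma_h^2$. The next result locates HO's scores in this family and finds the efficient one.

\begin{proposition}\label{p:eff}
Suppose that \eqref{ci} and Assumption~\ref{a:cs} hold.
\begin{enumerate}
\item[(a)] The scores implied by HO's Propositions 1--3 are $\phi_{h^\circ}$, where $h^\circ_{i,j}=0$ for $i\notin\{d,d'\}$ and
\[
h^\circ_{d,j}=-\frac{\iota\beta_{d,j}}{1-\lambda_d},\qquad
h^\circ_{d',j}=\iota v\bigg(\frac{\beta_{d',j}}{\lambda_{d'}(1-\lambda_{d'})}+\frac{\gamma_{d',j}}{\lambda_{d'}}\bigg).
\]
\item[(b)] The efficient influence function of $\theta$ is $\phi_*=\phi_{h^*}$ with $h^*_{i,j}=I\{i=d\}(f_j-\theta\chi_j)$. Its variance $\sigma_*^2$ satisfies, for every $h$,
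\begin{equation}\label{gain}
\sigma_h^2=\sigma_*^2+\Pi^{-2}E\big[\lambda_D(1-\lambda_D)\Var(h_{D,M}-h^*_{D,M}\mid D,X)\big].
\end{equation}
\end{enumerate}
\end{proposition}

For the joint and natural direct effects, $h^\circ=0$. HO's score for the joint effect is thus efficient only if the effect does not vary with $X$. Their score for the natural direct effect is efficient only if $\gamma_{d,j}-\gamma_{d',j}$ does not vary with $j$. For the indirect and total effects, the loss also depends on the levels $\beta$, which parallel trends leave unrestricted. In contrast, $\sigma_*^2$ does not change when a function of $(D,M,X)$ is added to $Y$.

\section{Estimation}\label{s:est}

We solve the cross-fitted sample analog of $E[\phi_*]=0$, which is linear in $\theta$.

\medskip\noindent\textbf{Efficient DML algorithm:}
\begin{enumerate}
\item Partition the sample into a fixed number of folds of nearly equal size. For each fold, estimate $\eta$ from the other folds.
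\item At the estimate belonging to observation $l$, compute $\hat N_l=N_h$ with $h_{i,j}=I\{i=d\}\hat f_j$, and $\hat A_l=A-\kappa_h$ with $h_{i,j}=I\{i=d\}\chi_j$.
\item Set $\hat\theta=\sum_l\hat N_l/\sum_l\hat A_l$ and $\hat\sigma^2=n\sum_l(\hat N_l-\hat\theta\hat A_l)^2/(\sum_l\hat A_l)^2$.
\end{enumerate}

Let $\eps_e,\eps_\lambda,\eps_q,\eps_\beta,\eps_\gamma\ge n^{-1/2}$ be sequences with maximum $\bar\eps\to0$. Define
\[
s^{(1)}=\eps_\gamma\eps_q,\qquad s^{(2)}=\eps_\gamma(\eps_e+\eps_\lambda)+\eps_\beta\eps_\lambda,\qquad s^{(3)}=\eps_q(\eps_e+\eps_\lambda),
\]
\begin{equation}\label{sn}
s_n=\begin{cases}s^{(1)}+s^{(2)}&\text{for the joint and natural direct effects,}\\
s^{(1)}+s^{(2)}+s^{(3)}&\text{for the natural indirect effect,}\\
s^{(2)}+s^{(3)}&\text{for the total effect.}\end{cases}
\end{equation}

\begin{proposition}\label{p:est}
Suppose that \eqref{ci} and Assumption~\ref{a:cs} hold. Let $\hat e,\hat\lambda,\hat q$ be conditional probabilities or densities within the bounds of Assumption~\ref{a:cs}, and let $\hat\beta,\hat\gamma$ be uniformly bounded. If each component $k$ of $\hat\eta$ has $L^2$ error $O_p(\eps_k)$, then
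\[
\hat\theta-\theta=\frac1n\sum_{l=1}^n\phi_*(W_l)+O_p\big(s_n+\eps_\lambda\eps_q+\bar\eps/\sqrt n\big),\qquad \hat\sigma^2\to_p\sigma_*^2 .
\]
In particular, $\sqrt n(\hat\theta-\theta)\to_dN(0,\sigma_*^2)$ if
\begin{equation}\label{cond}
s_n+\eps_\lambda\eps_q=o(n^{-1/2}).
\end{equation}
\end{proposition}

Condition \eqref{cond} holds when $\bar\eps=o(n^{-1/4})$, but it is weaker. The level error enters only through $\eps_\beta\eps_\lambda$. If the period probabilities are estimated at a parametric rate, as they can be without compositional changes, then consistency of $\hat\beta$ is enough.

Now consider the indirect effect when $q_{d,j}=q_{d',j}$ for all $j$ and $\gamma_{d',j}$ does not depend on $j$. We call this the \emph{double null}. There $\phi_*=0$, so $\hat\theta-\theta=O_p(\bar\eps^2)$. For instance, $\bar\eps=n^{-2/5}$ gives an error of $O_p(n^{-4/5})$. By \eqref{gain}, HO's score keeps a positive variance as soon as $\beta_{d,j}$ or $\beta_{d',j}$ varies with $j$, which gives an error of order $n^{-1/2}$. Note that Proposition~\ref{p:est} justifies Wald intervals only when $\sigma_*>0$. The next section also covers $\sigma_*=0$.

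\section{Optimal inference under bounded nuisance errors}\label{s:opt}

We now treat the fitted values as fixed, as if they came from an independent sample. Let $\hat P$ be a known law of $W$, not depending on $n$, with nuisance parameters $\hat\eta$ and expectation $\hat E$. In this section, $\Pi$, $\kappa_h$, $\phi_h$, $\sigma_h$, $h^*$, and $\sigma_*$ refer to $\hat P$. We measure $\delta e$, $\delta\beta$, and $\delta\gamma$ by the $L^2(\hat P)$ norms of $\delta e_D$, $\delta\beta_{D,M}$, and $\delta\gamma_{D,M}$. For the other two errors we use average $\chi^2$ divergences,
\[
\|\delta\lambda\|^2=\hat E\bigg[\frac{(\delta\lambda_D)^2}{\hat\lambda_D(1-\hat\lambda_D)}\bigg],\qquad
\|\delta q\|^2=\hat E\bigg[\frac{(\delta q_{D,M})^2}{\hat q_{D,M}^2}\bigg].
\]
The laws consistent with the error bounds are
\[
\cP_n=\big\{P:\ \text{\eqref{ci} holds},\ \ |dP/d\hat P-1|\le r_n,\ \ \|\delta k\|\le\eps_k\text{ for }k\in\{e,\lambda,q,\beta,\gamma\}\big\}.
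\]

\begin{assumption}\label{a:pilot}{\bf (Fitted law and error bounds):}\\
$\hat P$ satisfies \eqref{ci} and Assumption~\ref{a:cs}. Under $\hat P$, $M$ takes finitely many values and at least two, $X$ has no atoms, $Y$ is bounded, and $\Var(Y\mid D,M,T,X)$ is bounded away from zero. Moreover, $r_n\to0$, $\bar\eps=o(r_n)$, $\sqrt n\,\eps_k\to\infty$ for every $k$, and $\eps_\beta\eps_\lambda=o(\eps_\gamma)$.
\end{assumption}

The radius $r_n$ may shrink arbitrarily slowly. It serves to fix the variances, as in the local asymptotic minimax theorem. The last condition holds, for example, whenever $\eps_\beta$ and $\eps_\gamma$ have the same order.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Call $\ell$ a \emph{valid half-length} for an estimator $\tilde\theta$ if
\begin{equation}\label{valid}
P^n\{\tilde\theta>\theta(P)+\ell\}\le\alpha/2\quad\text{and}\quad P^n\{\tilde\theta<\theta(P)-\ell\}\le\alpha/2\qquad\text{for all }P\in\cP_n.
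\end{equation}
Let $\ell_n$ be the infimum of the valid half-lengths over all estimators, which may depend on $\hat P$, $r_n$, and the $\eps_k$.

To describe the worst-case bias, let $\cA$ be the set of bounded functions $a=(a^e,a^\lambda,a^q,a^\beta,a^\gamma)$ of $X$ with $\sum_ia^e_i=0$, $\sum_ja^q_{i,j}=0$, and $\|a^k\|<1$ for each $k$. For $a\in\cA$, set $\delta k=\eps_ka^k$ in \eqref{rem}. Replace the factors $e,q$ by $\hat e,\hat q$, and replace $\delta w,\delta v$ by their linearizations at $\hat\eta$. Denote the $\hat P$-expectation of the result, divided by $\Pi$, by $B_h(a)$. This is an explicit quadratic form in $a$. With $B_h^+$ and $B_h^-$ its supremum and infimum over $\cA$, define
\[
\Omega_n(h)=\frac{z\sigma_h}{\sqrt n}+\frac{B_h^+-B_h^-}{2},\qquad
\tilde\theta_h=\frac{\sum_lN_h(W_l;\hat\eta)}{\sum_lA_l}-\frac{B_h^++B_h^-}{2},
\]
where the ratio is zero if $\sum_lA_l=0$. Some terms of \eqref{rem} vanish at special $\hat P$. In this section, we therefore drop $s^{(2)}$ from \eqref{sn} if $\hat w=0$ almost surely, and $s^{(3)}$ if $\hat\gamma_{d',j}$ almost surely does not depend on $j$.

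\begin{proposition}\label{p:main}
Under Assumption~\ref{a:pilot}, for each of the four effects,
\[
\ell_n=\{1+o(1)\}\inf_h\Omega_n(h)\qquad\text{and}\qquad \ell_n\asymp\frac{\sigma_*}{\sqrt n}+s_n .
\]
For a suitable sequence $h_n$, the estimator $\tilde\theta_{h_n}$ has a valid half-length $\{1+o(1)\}\ell_n$.
\end{proposition}

Thus no estimator improves on the family \eqref{score}, even in the leading constant. At the double null, $\ell_n\asymp\eps_\gamma\eps_q$, so the rate $\bar\eps^2$ of Section~\ref{s:est} is sharp when all error bounds have the same order. When $s_n$ is negligible, the optimal score has a closed form. Let
\[
g=\frac{\sd(\kappa_{h^*}\mid D,X)}{\Pi},\qquad\text{so that}\qquad\sigma_0^2=\sigma_*^2+\hat E[g^2].
\]
For the joint and natural direct effects, $\sigma_0^2$ is the variance of HO's score.

\begin{proposition}\label{p:thr}
Suppose that Assumption~\ref{a:pilot} holds, that $\sigma_*>0$, and that $\hat E[g]>0$.
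\begin{enumerate}
\item[(a)] If $s_n=o(n^{-1/2})$ and $\sqrt n\,\eps_\lambda\eps_q\to c\in[0,\infty]$, then, with $\infty\cdot0=0$,
\[
\sqrt n\,\ell_n\to\Lambda(c)=\min_{\tau\ge0}\Big\{z\sqrt{\sigma_*^2+\hat E[(g-\tau)_+^2]}+c\tau\Big\}.
\]
The limit is attained by $h=h^*\min\{1,\tau/g\}$ at a minimizing $\tau$, with $h=0$ where $g=0$.
\item[(b)] Let $c^*=z\hat E[g]/\sigma_0$. The function $\Lambda$ increases strictly from $z\sigma_*$ to $z\sigma_0$ on $[0,c^*]$ and is constant on $[c^*,\infty]$.
\item[(c)] $\sqrt n\,\ell_n\to z\sigma_*$ if and only if \eqref{cond} holds.
\end{enumerate}
\end{proposition}

Part (c) shows that the rate condition of Proposition~\ref{p:est} is necessary. For the joint and natural direct effects, parts (a) and (b) give three regimes. The efficient score is optimal at $c=0$. For $0<c<c^*$, clipping the correction is optimal and strictly improves on HO's score. For $c\ge c^*$, HO's score cannot be improved, although it is not semiparametrically efficient. Since $c^*\le z$, this regime starts at or before $\eps_\lambda\eps_q=1.96/\sqrt n$ for 95\% intervals. It is reached, for example, when $\eps_\beta=\eps_\gamma=n^{-2/5}$ and the other bounds equal $n^{-1/5}$.

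\section{Analytical example}\label{s:ex}

Consider a binary treatment and mediator without covariates, with $d=1$, $d'=0$, and $e_i=\lambda_i=1/2$. Let $q_{0,1}=1/2$, $q_{1,1}=1/2+x$ with $|x|<1/2$, $\gamma_{0,j}=yj$, and $\beta_{i,j}=bj$, and let all conditional outcome variances equal one. The natural indirect effect is $xy$. The parameter $b$ measures time-constant selection into the mediator. Proposition~\ref{p:eff} gives
\[
\sigma_*^2=32x^2+(1-2x^2)y^2,\qquad \sigma_{h^\circ}^2=\sigma_*^2+(1-2x^2)(2b+y)^2 .
\]
For $x=0.1$ and $y=0.5$, the ratio $\sigma_{h^\circ}^2/\sigma_*^2$ is $1.4$ at $b=0$, $11.8$ at $b=1$, and $36.1$ at $b=2$. It tends to infinity with $b$. The reason is that HO's score uses separate mediator shares for the two periods, whose sampling errors are multiplied by outcome levels. The efficient score pools the shares, and the levels cancel.

\section{Conclusion}\label{s:con}

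The stationarity assumption behind DiD mediation analysis in repeated cross sections carries information that the existing scores leave unused. We have derived the scores that use it and an estimator that attains the efficiency bound. Under Assumption~\ref{a:pilot}, we have also determined the exact length of the best equal-tailed fixed-length interval, and hence how accurate the nuisance estimates must be for the gain to be available. This interval requires the error bounds as inputs. We have not treated continuous treatments or HO's alternative identification strategy based on a pre-treatment mediator.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Identification, efficiency, and estimation}

\paragraph{Proof of Proposition~\ref{p:model}.}
Assumption~\ref{a:stat} and $M=M(D)$ imply \eqref{ci}. Conversely, take a law satisfying \eqref{ci}. Given $(D,X)$, draw $T$ and the variables $M(i)\sim q_{i,\cdot}$ independently, and set $M=M(D)$. Given all of these, draw $Y_t$ from the law of $Y$ given $(D,M,T=t,X)$, for $t=0,1$. Set
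\[
Y_0(i,j)=Y_0,\qquad Y_1(i,j)=Y_1+\gamma_{i,j}-\gamma_{D,M},
\]
and let $X$ be unaffected by $D$ and $M$. This reproduces the law of $W$ and satisfies Assumptions~\ref{a:stat} and~\ref{a:na}. Given $D$, $X$, and all potential mediators, $Y_1(i,j)-Y_0(i,j)$ has mean $\gamma_{i,j}$. Since $M(d')\perp D\mid X$, both parts of Assumption~\ref{a:pt} follow.\qed

\paragraph{Proof of Proposition~\ref{p:dr}.}
By Table~\ref{t:eff},
\[
E[w_{D,M}\hat\gamma_{D,M}\mid X]=e_d\lambda_d\Big(\sum_jq_{d,j}\hat f_j-\iota\sum_jq_{d',j}\hat\gamma_{d',j}\Big).
\]
Let $\Gamma=\sum_j\hat\gamma_{d',j}\delta q_{d',j}$. Given $X$, the first term of $N_h(W;\hat\eta)$ therefore has mean $E[w_{D,M}\hat\gamma_{D,M}\mid X]+\iota e_{d'}v\Gamma$. The second has mean $-\iota e_{d'}\hat v\Gamma$. By \eqref{ci}, the mean of the third term given $(D=i,M=j,X)$ is, omitting subscripts,
\[
\hat w\bigg[\frac{\lambda}{\hat\lambda}(\delta\beta+\delta\gamma)-\frac{1-\lambda}{1-\hat\lambda}\delta\beta\bigg]
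=\hat w\,\delta\gamma+\hat w\,\delta\lambda\bigg(\frac{\delta\beta}{\hat\lambda(1-\hat\lambda)}+\frac{\delta\gamma}{\hat\lambda}\bigg).
\]
Again by \eqref{ci}, the fitted $\kappa_h$ has mean $\sum_{i,j}e_ih_{i,j}\delta\lambda_i\delta q_{i,j}$ given $X$. Adding up and using $w\hat\gamma+\hat w\,\delta\gamma=w\gamma-\delta w\,\delta\gamma$ gives \eqref{rem}. Every term of $R_h$ contains two errors. Hence $E[R_h]$ and its Gateaux derivatives in bounded directions vanish at $\hat\eta=\eta$.\qed

\paragraph{Proof of Proposition~\ref{p:eff}.}
(a) Note that $(T-\lambda)/\{\lambda(1-\lambda)\}=T/\lambda-(1-T)/(1-\lambda)$ and that
\[
\Pr(D=i,M=j,T=t\mid X)=e_iq_{i,j}\lambda_i^t(1-\lambda_i)^{1-t}.
\]
After these substitutions, the numerator in HO's Proposition 1 is $N_0$ for the joint effect. Likewise, $AY$ minus the numerator in their Proposition 2 is $N_0$ for the natural direct effect.

For the total effect, let a tilde denote centering given $(D,X)$. Then $AY$ minus the numerator in their Proposition 3 exceeds $N_0$ by
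\[
w_{D,M}\frac{T-\lambda_D}{\lambda_D(1-\lambda_D)}(\tilde\beta_{D,M}+T\tilde\gamma_{D,M})-I\{D=d\}T\tilde\gamma_{D,M}+I\{D=d'\}v\tilde\gamma_{D,M}.
\]
Since $T(T-\lambda)/\{\lambda(1-\lambda)\}=T/\lambda=1+(T-\lambda)/\lambda$, this equals $-\kappa_{h^\circ}$. The claim for the indirect effect follows by subtraction, because $N_0$ for the total effect is the sum of $N_0$ for the two natural effects.

(b) For a bounded $u(W)$ with mean zero, define
\begin{align*}
u_1&=E[u\mid D,X],&u_2&=E[u\mid D,T,X]-u_1,\\
u_3&=E[u\mid D,M,X]-u_1,&u_4&=u-E[u\mid D,M,T,X],
\end{align*}
and $\proj u=u-u_1-u_2-u_3-u_4$. Writing $E[u\mid D,M,T,X]=h'_{D,M}+Th_{D,M}$ shows that $\proj u=\kappa_h$. Every $\kappa_h$ has mean zero given $(D,T,X)$ and given $(D,M,X)$, so it is orthogonal to $u_1,\dots,u_4$. For small $t$, the law
\begin{equation}\label{path}
dP_t=(1+tu_1)(1+tu_2)(1+tu_3)(1+tu_4)\,dP
\end{equation}
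satisfies \eqref{ci}, has score $u-\proj u$, and has nuisance parameters $\eta+O(t)$ uniformly. The likelihood under \eqref{ci} consists of these four unrestricted factors. The tangent space is therefore the closure of the set of such scores.

Apply Proposition~\ref{p:dr} with true law $P_t$ and fitted value $\eta$. This gives
\[
\{\theta(P_t)-\theta\}E_{P_t}[A]=\Pi E_{P_t}[\phi_h]+O(t^2)=t\,\Pi E[\phi_h(u-\proj u)]+O(t^2),
\]
so every $\phi_h$ is an influence function. With $F_j=f_j-\theta\chi_j$ and $\bar F=\sum_jq_{d,j}F_j$,
\begin{align}
\Pi\phi_*&=I\{D=d\}\big[T(\bar F-\iota\bar\gamma)+\lambda_d(F_M-\bar F)\big]-\iota I\{D=d'\}v(\gamma_{d',M}-\bar\gamma)\notag\\
&\quad+w_{D,M}\frac{T-\lambda_D}{\lambda_D(1-\lambda_D)}(Y-\beta_{D,M}-T\gamma_{D,M}).\label{eif}
\end{align}
This is the sum of a function of $(D,T,X)$, a function of $(D,M,X)$, and a term with mean zero given $(D,M,T,X)$. It lies in the tangent space and is therefore efficient. Finally, $\phi_h=\phi_*-\kappa_{h-h^*}/\Pi$ is an orthogonal decomposition, which gives \eqref{gain}.\qed

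\paragraph{Proof of Proposition~\ref{p:est}.}
At the true $\theta$, we have $\hat N-\theta\hat A=N_{\hat h}(W;\hat\eta)-\theta A$ with the bounded function $\hat h_{i,j}=I\{i=d\}(\hat f_j-\theta\chi_j)$. Condition on the data outside a given fold. By Proposition~\ref{p:dr}, the mean of $\hat N-\theta\hat A$ is $E[R_{\hat h}]$. Within the stated bounds, $v$ is Lipschitz in $(e,\lambda)$ and $w$ is Lipschitz in $(e,\lambda,q)$. For the total effect, $w$ does not involve $q$. The Cauchy--Schwarz inequality thus gives $E[R_{\hat h}]=O_p(s_n+\eps_\lambda\eps_q)$.

The score is Lipschitz in the nuisance parameters with constant $O(1+|Y|)$. By Assumption~\ref{a:cs}, $\hat N-\theta\hat A-\Pi\phi_*$ has $L^2$ norm $O_p(\bar\eps)$. Chebyshev's inequality on each fold yields
\[
\frac1n\sum_l(\hat N_l-\theta\hat A_l)=\frac{\Pi}{n}\sum_l\phi_*(W_l)+O_p(s_n+\eps_\lambda\eps_q+\bar\eps/\sqrt n).
\]
In the same way, $n^{-1}\sum_l\hat A_l=\Pi+O_p(n^{-1/2}+\eps_\lambda\eps_q)$. Dividing gives the expansion. The $L^2$ bound, Markov's inequality, and $\hat\theta\to_p\theta$ imply $n^{-1}\sum_l\{\hat N_l-\hat\theta\hat A_l-\Pi\phi_*(W_l)\}^2\to_p0$. Hence $\hat\sigma^2\to_p\sigma_*^2$.\qed

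\subsection{The bias and the least favorable mixtures}

From now on, Assumption~\ref{a:pilot} holds and $N_h$ is evaluated at $\hat\eta$. The inner product $\langle\cdot,\cdot\rangle$, conditional standard deviations, and $\proj$ refer to $\hat P$. Let $\cN=\{\kappa_h:h\text{ bounded}\}$. Its elements are exactly the functions
\begin{equation}\label{xrep}
\xi=\frac{T-\hat\lambda_D}{\hat\lambda_D(1-\hat\lambda_D)}\cdot\frac{x_{D,M}}{\hat q_{D,M}},\qquad x_{i,j}(X)\text{ bounded},\quad\sum_jx_{i,j}=0.
\end{equation}
Let $\xi_a$ be the element with $x_{i,j}=a_i^\lambda a^q_{i,j}$, and write $Q_n=B_0$. The last term of \eqref{rem} shows that
\begin{equation}\label{B}
B_h(a)=Q_n(a)-\eps_\lambda\eps_q\langle\kappa_h,\xi_a\rangle/\Pi .
\end{equation}

\begin{lemma}\label{l:bias}
\begin{enumerate}
\item[(a)] $Q_n(a)=\sum\eps_k\eps_{k'}Q_{kk'}(a^k,a^{k'})$, where the sum runs over the products in $s_n$ and the $Q_{kk'}$ are bounded bilinear forms that do not depend on $n$.
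\item[(b)] Suppose that $P$ satisfies \eqref{ci} and $|dP/d\hat P-1|\le r_n$, and that $\delta k=\eps_ka^k$ with $\|a^k\|\le1$. Then, uniformly in $P$ and $h$,
\[
E_P[R_h]/\Pi=B_h(a)+O\big(r_n\{s_n+\eps_\lambda\eps_q\|\kappa_h\|_\infty\}\big).
\]
\item[(c)] There is $C_1>0$ such that $B_h^+-B_h^-\ge C_1s_n$ for all $h$ and $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider \eqref{rem} with $h=0$. The terms involving $\delta w$ or $\hat w$ contribute the products in $s^{(1)}+s^{(2)}$, and $s^{(1)}$ is absent for the total effect. The term with $\iota$ contributes $s^{(3)}$. It vanishes if $\hat\gamma_{d',j}$ is free of $j$, because $\sum_j\delta q_{d',j}=0$. The case $\hat w=0$ occurs only for the indirect effect with $\hat q_{d,\cdot}=\hat q_{d',\cdot}$. Then $\delta w_{d',j}=v(\delta q_{d,j}-\delta q_{d',j})/q_{d',j}$, so $s^{(2)}$ is absent.

In every case, $R_0$ is a finite sum of products of two errors, each product appearing in $s_n$. The coefficients are bounded and Lipschitz in $\eta$ near $\hat\eta$. Evaluating them at $\hat\eta$ gives $Q_n$, which proves (a). In (b), all errors are uniformly $O(r_n)$ because $Y$ is bounded. Changing the coefficients and the law of $X$ therefore costs a relative error $O(r_n)$ in each product. The same holds for the last term of \eqref{rem}, where $h$ can be centered so that $\|h\|_\infty=O(\|\kappa_h\|_\infty)$.

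For (c), we find for each product a direction $a$ with only those two blocks nonzero, $\xi_a=0$, and $Q_{kk'}\ne0$.
\begin{itemize}
\item For $\eps_\gamma\eps_q$, perturb $q_{d,\cdot}$ and $\gamma_{d',\cdot}$. The weight $w_{d',\cdot}$ has a nonzero derivative in $q_{d,\cdot}$.
\item For $\eps_\gamma\eps_e$ and $\eps_\gamma\eps_\lambda$, perturb $\gamma_{d',\cdot}$ and move $v$ through $e$ or $\lambda_d$. The weight $w_{d',\cdot}$ is proportional to $v$ and is nonzero with positive probability.
\item For $\eps_\beta\eps_\lambda$, perturb $\beta_{d',\cdot}$ and $\lambda_{d'}$.
\item For $\eps_q\eps_e$ and $\eps_q\eps_\lambda$, move $v$ through $e$ or $\lambda_d$, and perturb $q_{d',\cdot}$ so that $\sum_j\hat\gamma_{d',j}a^q_{d',j}\ge0$, strictly with positive probability.
\end{itemize}
No direction perturbs $\lambda_i$ and $q_{i,\cdot}$ for the same $i$, so $\xi_a=0$. Changing the sign of one block changes the sign of $B_h(a)$. Hence $B_h^+-B_h^-$ is at least a constant times each product.
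\end{proof}

\begin{lemma}\label{l:ball}
Give $\cN$ the norm $\|\xi\|_{\cN}=\hat E[\sd(\xi\mid D,X)]$.
\begin{enumerate}
\item[(a)] $\{\xi_a:a\in\cA\}$ is the open unit ball of $\cN$. Each $\xi$ in this ball equals $\xi_a$ for some $a$ with $\|a\|_\infty=O(\|\xi\|_\infty^{1/2})$.
\item[(b)] For $\kappa\in\cN$, $\sup_{a\in\cA}\langle\kappa,\xi_a\rangle=\|\sd(\kappa\mid D,X)\|_\infty\asymp\|\kappa\|_\infty$.
\item[(c)] Every continuous linear functional on $\cN$ is $\langle\kappa,\cdot\rangle$ for some $\kappa\in\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi$ in \eqref{xrep}, the variance given $(D=i,X)$ is
\[
\omega_i^2=\frac{1}{\hat\lambda_i(1-\hat\lambda_i)}\sum_j\frac{x_{i,j}^2}{\hat q_{i,j}}.
\]
By Cauchy--Schwarz, $\|\xi_a\|_\cN\le\|a^\lambda\|\|a^q\|$. Conversely, set $a_i^\lambda=\{\hat\lambda_i(1-\hat\lambda_i)\omega_i\}^{1/2}$ and $a^q_{i,j}=x_{i,j}/a_i^\lambda$, with $0/0=0$ and the other blocks zero. Then $\xi_a=\xi$, $\|a^\lambda\|^2=\|a^q\|^2=\|\xi\|_\cN$, and both blocks are $O(\omega_i^{1/2})$. This proves (a).

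In (b), the upper bound is the conditional Cauchy--Schwarz inequality. It is approached by multiples of $\kappa$ restricted to a set where $\sd(\kappa\mid D,X)$ is nearly maximal. Given $(D,X)$, there are finitely many cells $(M,T)$, all with probabilities bounded below. This gives the equivalence in (b), and also $\|\xi\|_\cN\asymp\hat E|\xi|$. A continuous functional therefore extends to $L^1(\hat P)$ by the Hahn--Banach theorem and is represented by a bounded function. Centering that function and applying $\proj$ proves (c).
\end{proof}

The next lemma is the main step of the lower bound. Every law in $\cP_n$ satisfies \eqref{ci}, but mixtures of these laws can imitate i.i.d.\ sampling from a law that violates \eqref{ci} in a prescribed way. For any law $P$ near $\hat P$, let $\vartheta(P)=E_P[N_0]/E_P[A]$.

\begin{lemma}\label{l:mix}
Let $u$ be bounded with $\hat E[u]=0$ and $\proj u=0$. Let $p$ be a finitely supported probability measure on $\cA$, and let $\zeta_n\in\cN$ converge uniformly to $\int\xi_a\,dp$. For large $n$, there are a law $\bar P_n$ and a number $\theta_n$ such that:
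\begin{enumerate}
\item[(a)] $d\bar P_n/d\hat P=1+u/\sqrt n+\eps_\lambda\eps_q\zeta_n+o(n^{-1/2})$ uniformly, with no remainder if $u=0$;
\item[(b)] $\theta_n=\vartheta(\bar P_n)-\int Q_n\,dp+o(s_n)$;
\item[(c)] if $(\tilde\theta,\ell)$ satisfies \eqref{valid}, then $\bar P_n^n\{\tilde\theta>\theta_n+\ell\}\le\alpha/2$ and $\bar P_n^n\{\tilde\theta<\theta_n-\ell\}\le\alpha/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P^b$ be the law \eqref{path} through $\hat P$ at $t=n^{-1/2}$. Its nuisance parameters satisfy $\eta^b=\hat\eta+O(n^{-1/2})$ uniformly. We construct a joint law of $W$ and a hidden label $J=(a,S,S')$, one variable at a time. The variables $X\sim P^b_X$, $a\sim p$, and the fair signs $S,S'$ are independent. Write $\tilde a=Sa$. Conditional expectations below refer to the part of the joint law already constructed.

\emph{Treatment, period, and mediator.} Given $(J,X)$, draw $D$ from $e^J=e^b+\eps_e\tilde a^e$. Averaging over $J$ gives $e^b$. Given $(D,X)$, the law of $J$ is within $O(\eps_e)$ of its marginal law, and $S'$ remains a fair sign independent of $\tilde a$. Given $(J,D=i,X)$, draw $T$ and $M$ independently from
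\begin{align*}
\lambda_i^J&=\lambda_i^b+\eps_\lambda\big(\tilde a_i^\lambda-E[\tilde a_i^\lambda\mid D=i,X]+S'y_i^\lambda\big),\\
q_{i,j}^J&=q_{i,j}^b+\eps_q\big(\tilde a_{i,j}^q-E[\tilde a_{i,j}^q\mid D=i,X]+S'y_{i,j}^q\big),
\end{align*}
where $y^\lambda$ and $y^q$ are functions of $X$ to be chosen. Given $(D=i,X)$, these have means $\lambda^b_i$ and $q^b_{i,j}$, and covariance
\[
\eps_\lambda\eps_q\big\{\Cov(\tilde a_i^\lambda,\tilde a_{i,j}^q\mid D=i,X)+y_i^\lambda y_{i,j}^q\big\}.
\]
The first term in braces sums to zero over $j$ and equals $\int a_i^\lambda a_{i,j}^q\,dp+O(\eps_e)$. Let $x_{i,j}$ represent $\zeta_n$ as in \eqref{xrep}. By Lemma~\ref{l:ball}(a), we can choose $y^\lambda,y^q$, uniformly $o(1)$ and with $\sum_jy^q_{i,j}=0$, so that the braces equal $x_{i,j}$ exactly. After averaging over $J$,
\begin{equation}\label{cells}
\Pr(M=j,T=t\mid D=i,X)=q^b_{i,j}(\lambda_i^b)^t(1-\lambda_i^b)^{1-t}+(2t-1)\eps_\lambda\eps_qx_{i,j}.
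\end{equation}

\emph{Outcome.} Let $G=\eps_\beta\tilde a^\beta_{D,M}+T\eps_\gamma\tilde a^\gamma_{D,M}$. Let $\mu^b$ and $V^b$ be the mean and variance of $Y$ given $(D,M,T,X)$ under $P^b$. Given $(J,D,M,T,X)$, draw $Y$ with density
\[
1+\big(G-E[G\mid D,M,T,X]\big)(Y-\mu^b)/V^b
\]
relative to its conditional law under $P^b$. This shifts the mean by $G-E[G\mid D,M,T,X]$. The density averages to one over $J$ given $(D,M,T,X)$.

Let $\bar P_n$ be the resulting marginal law of $W$. By \eqref{cells},
\[
d\bar P_n/dP^b=1+\eps_\lambda\eps_q\{\zeta_n+O(n^{-1/2})\},
\]
where the error term is absent if $u=0$. This proves (a).

\emph{Size of the errors.} The law of $J$ given $(D,M,T,X)$ is within $O(\bar\eps)$ of its marginal law. Its versions for $T=0$ and $T=1$ differ by $O(\eps_\lambda)$. The centering of the level perturbation therefore changes the trend by only $O(\eps_\beta\eps_\lambda)=o(\eps_\gamma)$. Since $n^{-1/2}=o(\eps_k)$, the law $P^J$ of $W$ given $J$ has
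\[
\delta k=\eps_k\{Sa^k+o(1)\}\quad\text{uniformly, for each }k.
\]
It satisfies \eqref{ci} and $dP^J/d\hat P=1+O(\bar\eps)$. For large $n$, it belongs to $\cP_n$ and meets all five error bounds strictly. Define $\theta_n$ as the average of $\theta(P^J)E_{P^J}[A]$ over $J$, divided by $E_{\bar P_n}[A]$. Averaging Proposition~\ref{p:dr} with $h=0$ over $J$, and using Lemma~\ref{l:bias}(a), (b) and $Q_n(-a)=Q_n(a)$, gives (b).

\emph{Hiding the label in the covariates.} Fix $n$. Since $X$ has no atoms, its range can be split into $K$ cells of $P^b$-probability $1/K$. Attach independent labels to the cells. Let $P^{(K)}$ be the random law under which $X\sim P_X^b$ and the conditional law of $W$ given $X$ is that of $P^J$, with $J$ the label of the cell containing $X$. It satisfies \eqref{ci} and the density bound.

The five squared errors of $P^{(K)}$, and the numerator and denominator of $\theta(P^{(K)})$ in \eqref{theta}, are sums of $K$ independent terms of size $O(1/K)$. As $K\to\infty$, they converge in probability to their averages over $J$. Hence $P^{(K)}\in\cP_n$ with probability tending to one, and $\theta(P^{(K)})\to_p\theta_n$.

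If $X_1,\dots,X_n$ fall in distinct cells, their labels are independent. The mixture of the laws $(P^{(K)})^n$ is thus within $n^2/K$ of $\bar P_n^n$ in total variation. Average \eqref{valid} over the labels and let $K\to\infty$. This gives $\bar P_n^n\{\tilde\theta>\theta_n+\ell+t\}\le\alpha/2$ for every $t>0$, and likewise for the lower tail. Letting $t\downarrow0$ proves (c).
\end{proof}

We use Lemma~\ref{l:mix} in pairs. Let $(\bar P_n,\theta_n)$ and $(\bar P_n',\theta_n')$ come from measures $p$ and $p'$. Suppose that their densities with respect to $\hat P$ differ by $\{u+o(1)\}/\sqrt n$ uniformly, where $u$ is bounded, has mean zero, and satisfies $\|u\|_2<2z$. Then
\begin{equation}\label{two}
2\ell_n\ge\frac{\langle\phi_0,u\rangle}{\sqrt n}+\int Q_n\,d(p'-p)+o(n^{-1/2}+s_n).
\end{equation}
To see this, note that the log likelihood ratio of the two samples converges under $\bar P_n'$ to $N(-\|u\|_2^2/2,\|u\|_2^2)$. Their total variation distance therefore tends to $2\Phi(\|u\|_2/2)-1<1-\alpha$. Suppose that a valid $\ell$ satisfied $2\ell<\theta_n-\theta_n'$. By Lemma~\ref{l:mix}(c), the event $\{\tilde\theta>\theta_n'+\ell\}$ would have probability at most $\alpha/2$ under $\bar P_n'$ and at least $1-\alpha/2$ under $\bar P_n$. This is impossible for large $n$, so $2\ell_n\ge\theta_n-\theta_n'$. Now \eqref{two} follows from Lemma~\ref{l:mix}(b) and
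\[
\vartheta(\bar P_n)-\vartheta(\bar P_n')=\frac{(E_{\bar P_n}-E_{\bar P_n'})[N_0-\vartheta(\bar P_n')A]}{E_{\bar P_n}[A]}=\frac{\langle\phi_0,u\rangle+o(1)}{\sqrt n}.
\]

\subsection{Optimal confidence intervals}

\paragraph{Proof of Proposition~\ref{p:main}.}
Write $L_n=\inf_h\Omega_n(h)$, $S_n=\sigma_*/\sqrt n+s_n$, and $c_n=\sqrt n\,\eps_\lambda\eps_q$. By \eqref{gain} and Lemma~\ref{l:bias}(c),
\begin{equation}\label{order}
L_n\ge z\sigma_*/\sqrt n+C_1s_n/2 .
\end{equation}

\emph{Step 1: the case $\sigma_*=0$.} The last term of \eqref{eif} is orthogonal to the others and must vanish, so $\hat w=0$. The effect is then the indirect effect, with $\hat q_{d,\cdot}=\hat q_{d',\cdot}$. The term for $D=d'$ forces $\hat\gamma_{d',j}$ to be free of $j$. Thus $\hat P$ is a double null, $N_0=0$, $\sigma_0=0$, and $Q_n=\eps_\gamma\eps_qQ_{\gamma q}$.

Directions with $a^\lambda=0$ have $\xi_a=0$ and exhaust the range of $Q_n$. Hence $L_n=\Omega_n(0)\asymp s_n$. By Proposition~\ref{p:dr} and Lemma~\ref{l:bias}(b), $\theta(P)=-Q_n(a)+o(s_n)$ uniformly on $\cP_n$. The constant estimator $\tilde\theta_0$ therefore has error at most $L_n+o(s_n)$. Conversely, apply Lemma~\ref{l:mix} with $u=0$ and $\zeta_n=0$ to point masses at two directions $a,a'$ with zero $\lambda$ blocks. Both resulting laws equal $\hat P$. The testing argument for \eqref{two} gives $2\ell_n\ge Q_n(a')-Q_n(a)+o(s_n)$. Nearly extremal $a,a'$ give $\ell_n/L_n\to1$.

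In the remaining steps $\sigma_*>0$, so $n^{-1/2}=O(S_n)$. Then $L_n\le\Omega_n(0)=O(S_n)$, and \eqref{order} gives $L_n\asymp S_n$. It suffices to prove that every subsequence has a further subsequence along which the claims hold. We may thus assume that $c_n\to c\in[0,\infty]$, that $1/(\sqrt nS_n)\to\rho$, and, by Lemma~\ref{l:bias}(a), that $Q_n/S_n\to Q$ uniformly on $\cA$.

\emph{Step 2: coverage.} Suppose that
\begin{equation}\label{size}
(n^{-1/2}+\eps_\lambda\eps_q)\|\kappa_{h_n}\|_\infty=O(S_n).
\end{equation}
We claim that for each $t>0$, $\Omega_n(h_n)+tS_n$ is eventually a valid half-length for $\tilde\theta_{h_n}$. Take any $P_n\in\cP_n$ and let $\psi_n=\{N_{h_n}-\theta(P_n)A\}/\Pi$. Then
\[
\frac{\sum_lN_{h_n}(W_l)}{\sum_lA_l}-\theta(P_n)=\{1+o_p(1)\}\frac1n\sum_l\psi_n(W_l).
\]
By Lemma~\ref{l:bias}(b), the mean of $\psi_n$ is within $o(S_n)$ of $[B^-_{h_n},B^+_{h_n}]$, and both endpoints are $O(S_n)$. The function $\psi_n/(\sqrt nS_n)$ is uniformly bounded. Its variance under $P_n$ is $\sigma_{h_n}^2/(nS_n^2)+o(1)$. Along any subsequence where this variance converges, the centered sample mean divided by $S_n$ has a normal limit, possibly degenerate, by the Lindeberg theorem. Both tail probabilities in \eqref{valid} then have upper limits strictly below $\alpha/2$. Since $P_n$ was arbitrary, the claim follows.

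\emph{Step 3: the case $c=0$.} Let
\[
L=z\sigma_*\rho+\tfrac12\sup_{a,a'\in\cA}\{Q(a')-Q(a)\}.
\]
By \eqref{B}, $\Omega_n(h^*)/S_n\to L$, and $h^*$ satisfies \eqref{size}. Thus $L_n/S_n$ and $\ell_n/S_n$ have upper limits at most $L$.

Fix $a,a'\in\cA$. Since $\|\kappa_h\|_2/\Pi\le\sigma_h+\sigma_0$, equation \eqref{B} gives, uniformly in $h$,
\[
\Omega_n(h)\ge\frac{z\sigma_h-O(c_n)(\sigma_h+\sigma_0)}{\sqrt n}+\frac{Q_n(a')-Q_n(a)}2 .
\]
As $\sigma_h\ge\sigma_*$, it follows that $L_n/S_n\to L$. Next let $u=2z'\phi_*/\sigma_*$ with $0<z'<z$, so that $\proj u=0$ and $\langle\phi_0,u\rangle=2z'\sigma_*$. Apply Lemma~\ref{l:mix} once with $u$, the point mass at $a$, and $\zeta_n=\xi_a$. Apply it again with $0$, the point mass at $a'$, and $\zeta_n=\xi_{a'}$. Because $c=0$, the densities differ by $\{u+o(1)\}/\sqrt n$. Inequality \eqref{two} gives $\liminf\ell_n/S_n\ge L$.

\emph{Step 4: the case $c\in(0,\infty]$.} Choose $h_n$ with $\Omega_n(h_n)=L_n+o(S_n)$. By \eqref{B} and Lemma~\ref{l:ball},
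\begin{equation}\label{osc}
\frac{B_h^+-B_h^-}2=\frac{\eps_\lambda\eps_q}{\Pi}\|\sd(\kappa_h\mid D,X)\|_\infty+O(s_n)\quad\text{uniformly in }h.
\end{equation}
Hence $\eps_\lambda\eps_q\|\kappa_{h_n}\|_\infty=O(S_n)$. Since $c>0$, condition \eqref{size} holds. Step 2 gives $\ell_n\le L_n+o(S_n)$.

For the converse, consider the convex set of triples $(u,p,p')$, where $u$ is bounded with $\hat E[u]=0$ and $\|u\|_2<2z$, and $p,p'$ are finitely supported probability measures on $\cA$. Define the affine maps
\[
U=\rho\langle\phi_0,u\rangle+\int Q\,d(p'-p),\qquad Z=\frac{\proj u}{c}+\int\xi_a\,d(p'-p)\in\cN,
\]
with $1/\infty=0$. Let $U_n$ and $Z_n$ be the same maps with $1/(\sqrt nS_n)$, $Q_n/S_n$, and $c_n$ in place of $\rho$, $Q$, and $c$. We have $2z\sigma_h=\sup_u\langle\phi_0-\kappa_h/\Pi,u\rangle$ and $B_h^+-B_h^-=\sup_{p,p'}\int B_h\,d(p'-p)$. By \eqref{B},
\begin{equation}\label{lag}
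\frac{2\Omega_n(h)}{S_n}=\sup_{u,p,p'}\{U_n-\langle\kappa,Z_n\rangle\},\qquad\text{where }\kappa=\frac{\eps_\lambda\eps_q}{\Pi S_n}\kappa_h .
\end{equation}
For $\xi\in\cN$, let $H(\xi)=\sup\{U:Z=\xi\}$, with $\sup\emptyset=-\infty$. The function $H$ is concave and bounded above. By Lemma~\ref{l:ball}(a), it is bounded below on the open unit ball of $\cN$: take $u=0$ and point masses $p$ at $0$ and $p'$ at a suitable $a$. A concave function that is bounded near a point of a normed space has a continuous supergradient there. By Lemma~\ref{l:ball}(c), there is thus $\kappa\in\cN$ with $H(\xi)\le H(0)+\langle\kappa,\xi\rangle$ for all $\xi$. Equivalently, $U-\langle\kappa,Z\rangle\le H(0)$ for all triples.

Use this fixed $\kappa$ in \eqref{lag}. The expression in braces converges uniformly over the triples, so
\[
\limsup 2L_n/S_n\le H(0).
\]
Finally, take any triple with $Z=0$. Apply Lemma~\ref{l:mix} to
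\[
\Big(u-\proj u,\ p,\ \int\xi_a\,dp'+\frac{\proj u}{c_n}\Big)\qquad\text{and}\qquad\Big(0,\ p',\ \int\xi_a\,dp'\Big).
\]
The first choice is admissible, because $Z=0$ means that its third entry converges uniformly to $\int\xi_a\,dp$. As $\eps_\lambda\eps_q/c_n=n^{-1/2}$, the two densities differ by $\{u+o(1)\}/\sqrt n$. By \eqref{two}, $\liminf2\ell_n/S_n\ge U$. Taking the supremum over such triples gives
\[
\liminf 2\ell_n/S_n\ge H(0)\ge\limsup 2L_n/S_n .
\]
Together with $\ell_n\le L_n+o(S_n)$, this proves $\ell_n/L_n\to1$. In each case, the upper bound was attained by an estimator $\tilde\theta_{h_n}$.\qed

\paragraph{Proof of Proposition~\ref{p:thr}.}
(a) Let $\tau(h)=\|\sd(\kappa_h\mid D,X)\|_\infty/\Pi$. By \eqref{osc}, $\sqrt n\,\Omega_n(h)=z\sigma_h+c_n\tau(h)+o(1)$ uniformly in $h$. If $\tau(h)\le\tau$, the triangle inequality given $(D,X)$ yields $\sd(\kappa_{h-h^*}\mid D,X)/\Pi\ge(g-\tau)_+$. Equality holds for $h=h^*\min\{1,\tau/g\}$. By \eqref{gain}, $\sqrt nL_n=\Lambda(c_n)+o(1)$. The minimum defining $\Lambda$ can be restricted to $\tau\le\|g\|_\infty$, so $\Lambda$ is Lipschitz. By (b), it is constant for large $c$. Hence $\Lambda(c_n)\to\Lambda(c)$, and Proposition~\ref{p:main} gives the limit. The stated $h$ satisfies \eqref{size}, since $\tau=0$ if $c=\infty$. Step 2 shows that it attains the limit.

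(b) The function minimized in (a) is convex in $\tau$. At $\tau=0$, it equals $z\sigma_0$ and has right derivative $c-c^*$. Thus $\Lambda(c)=z\sigma_0$ if $c\ge c^*$, and $\Lambda(c)<z\sigma_0$ otherwise. Clearly $\Lambda(0)=z\sigma_*$. As a minimum of nondecreasing affine functions, $\Lambda$ is concave and nondecreasing. It is therefore strictly increasing on $[0,c^*]$.

(c) Sufficiency is part (a) with $c=0$. Conversely, suppose that $\sqrt n\,\ell_n\to z\sigma_*$. Proposition~\ref{p:main} and \eqref{order} give $s_n=o(n^{-1/2})$. By (a) and (b), every limit point of $c_n$ is then zero.\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Armstrong, T. B., and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics}, 12, 77--108.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

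Ban, K., Chen, Z., and K\'edagni, D. (2026). Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, C1--C68.

Deng, Y., Wei, H., and Ouyang, Z. (2026). Difference-in-differences with a mediator. arXiv:2604.24049.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{The Annals of Statistics}, 22, 238--270.

Escanciano, J. C., and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Huber, M., and Oberh\"ansli, S. (2026). Difference-in-differences for mediation analysis using double machine learning. arXiv:2602.23877.

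Huber, P. J. (1968). Robust confidence limits. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 10, 269--278.

Jin, J., and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Juditsky, A., and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{The Annals of Statistics}, 37, 2278--2300.

Rieder, H. (1980). Estimates derived from robust tests. \emph{The Annals of Statistics}, 8, 106--115.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.

Sant'Anna, P. H. C., and Xu, Q. (2023). Difference-in-differences with compositional changes. arXiv:2304.13925.

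Sant'Anna, P. H. C., and Zhao, J. (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics}, 219, 101--122.

Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics}, 48, 1514--1538.

Young, E. H., and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

Zimmert, M. (2020). Efficient difference-in-differences estimation with high-dimensional common trend confounding. arXiv:1809.01643.
\endgroup

\end{document}
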